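# Graphoids in possibility theory: a classification of the regular conjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fonck showed that possibilistic conditional independence is a graphoid when conditioning is based on the minimum, a product-like T-norm or a Lukasiewicz-like T-norm. We determine exactly when this holds among *regular* conjunctions. This class contains the continuous T-norms, the copulas, and the continuous conjunctions that are strictly increasing where positive; neither associativity nor commutativity is assumed. A regular conjunction always yields a semigraphoid if and only if it is a T-norm. It always yields a graphoid if and only if it is one of five T-norms, up to a change of scale. In these five cases, every induced relation is the independence relation of a ranking function. An example shows that regularity cannot be dropped. For no-interactivity, we obtain a classification of all continuous conjunctions, regular or not.

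## 1 Introduction

A knowledge-base over many variables becomes manageable when it can be assembled from pieces that involve few variables. Conditional independence justifies such decompositions, and the graphoid properties allow them to be read from a network (PEARL (1988)).

In possibility theory, conditioning depends on the choice of an operation of conjunction. One therefore needs to know which choices preserve the graphoid properties.

FONCK (1994) defined conditional independence for an arbitrary continuous conjunction, by asking that each of two sets of variables leave the conditional distribution of the other unchanged (see also FONCK (1997)). The main result of that paper is that this relation is a graphoid for three types of conjunctions: the minimum, the product-like T-norms and the Lukasiewicz-like T-norms. A second relation, no-interactivity, is examined there for the same three types.

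VEJNAROVÁ (1999, 2000) replaced pointwise equalities by equalities almost everywhere. The resulting relation is a semigraphoid for every continuous T-norm, and a graphoid when the T-norm is Archimedean and the distribution is strictly positive. WILSON (1994) gave abstract sufficient conditions under which a symmetrised irrelevance relation is a semigraphoid or a graphoid. Other possibilistic relations are studied by DE CAMPOS & HUETE (1999) and BEN AMOR & BENFERHAT (2005).

Here we look for conditions on the conjunction that are both necessary and sufficient. To our knowledge, none were available for Fonck's relation. Our main result, Property 8, concerns the regular conjunctions of Definition 4.

- The contraction property alone forces such a conjunction to be associative and commutative.
- The intersection property alone leaves exactly five types: the three above, and the two that act as the minimum below a threshold and as a product-like or Lukasiewicz-like T-norm above it. In particular, the graphoid theorem does not extend to all continuous T-norms.
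- For the five types, every induced relation is the independence relation of a finite-valued ranking function. This is a stronger conclusion than the graphoid property, and it needs no positivity assumption.

The difficult part is the first. Associativity is usually derived, in the manner of COX (1946), by combining three pieces of information in two ways. For Fonck's relation, however, given marginals may have no independent joint distribution at all. We work instead with the iterates of a single degree of possibility.

Sections 2 and 3 fix the notions used. The classification is proved in section 4, which ends with the corresponding results for no-interactivity. Section 5 concludes.

## 2 Conditional independence relations

Let $\mathbb X$ be a finite set of variables with finite frames. For $A\subseteq\mathbb X$, the product of the frames of the variables in $A$ is denoted by $\Omega_A$. We write $AB$ for a disjoint union, and we identify a variable with the corresponding singleton.

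**Definition 1** A set $I$ of triplets of pairwise disjoint subsets of $\mathbb X$ is a *semigraphoid* if it satisfies

- symmetry: $(A,B,D)\in I\Rightarrow(B,A,D)\in I$;
- decomposition: $(A,BC,D)\in I\Rightarrow(A,B,D)\in I$;
- weak union: $(A,BC,D)\in I\Rightarrow(A,B,CD)\in I$;
- contraction: $(A,B,D),(A,C,BD)\in I\Rightarrow(A,BC,D)\in I$.

It is a *graphoid* if it also satisfies

- intersection: $(A,B,CD),(A,C,BD)\in I\Rightarrow(A,BC,D)\in I$.

**Definition 2** (SPOHN (1988)) A *ranking function* is a map $\kappa:\Omega_{\mathbb X}\to\mathbb N$ with minimum $0$. Its marginals $\kappa_A$ are obtained by minimising over the other variables. Its independence relation is
$$I_\kappa=\{(A,B,C):\kappa_{ABC}+\kappa_C=\kappa_{AC}+\kappa_{BC}\}.$$

Every $I_\kappa$ is a graphoid (SPOHN (1988), HUNTER (1991)). Not every graphoid has this form, since these relations have no finite complete axiomatisation (STUDENÝ (1995)).

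## 3 Possibility distributions and conjunctions

A *possibility distribution* is a map $\pi:\Omega_{\mathbb X}\to[0,1]$ with maximum $1$. Its marginals $\pi_A$ are obtained by maximising over the other variables.

**Definition 3** (FONCK (1994)) A *conjunction* is a continuous map $c:[0,1]^2\to[0,1]$, nondecreasing in each argument, with $c(1,a)=c(a,1)=a$. Its *residual* is
$$r(z,x)=\max\{s\in[0,1]:c(s,z)\le x\},\qquad 0\le x\le z\le1.$$
Conditional distributions are given by $\pi_{A|B}=r(\pi_B,\pi_{AB})$.

We have $c\le\min$, and
$$c(r(z,x),z)=x,\qquad r(1,x)=x,\qquad r(z,x)=1\iff x=z.$$

The next condition says that a tie in one argument is not broken by lowering the other.

**Definition 4** A conjunction is *regular* if

- (R1) $c(s,z)=c(s',z)$ and $y\le z$ imply $c(s,y)=c(s',y)$;
- (R2) $c(s,z)=c(s,z')$ and $t\le s$ imply $c(t,z)=c(t,z')$.

**Property 1** The following conjunctions are regular: the continuous T-norms (that is, the associative and commutative conjunctions), the copulas, and the conjunctions that are strictly increasing in each argument wherever they are positive.

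*Proof.* By symmetry it suffices to check (R1). Let $s<s'$, $y\le z$ and $c(s,z)=c(s',z)$.

For a T-norm, continuity gives $y=c(z,v)$ for some $v$. Then $c(s,y)=c(c(s,z),v)=c(c(s',z),v)=c(s',y)$.

For a copula, the rectangle inequality gives $0\le c(s',y)-c(s,y)\le c(s',z)-c(s,z)=0$.

In the last case $c(s',z)=0$, so $c(s,y)=c(s',y)=0$. ∎

We use the structure theorem of MOSTERT & SHIELDS (1957) and LING (1965); see KLEMENT, MESIAR & PAP (2000). It states that $c$ is a continuous T-norm if and only if it has the following form. There is a possibly empty family of intervals $[e,f]\subseteq[0,1]$, with $e<f$ and disjoint interiors, called the *summands*. Each carries a continuous strictly decreasing *generator* $g:[e,f]\to[0,\infty]$ with $g(f)=0$, such that
$$c(a,b)=g^{-1}\big(\min(g(a)+g(b),\,g(e))\big)\qquad\text{for }a,b\in[e,f].$$
Everywhere else, $c=\min$.

A summand is *product-like* if $g(e)=\infty$, and *Lukasiewicz-like* otherwise. The T-norms bearing these two names are those whose only summand is $[0,1]$.

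**Definition 5** A continuous T-norm is *terminal* if it has no summand, or if it has a single summand and this summand ends at $1$.

Up to conjugation by an increasing bijection of $[0,1]$, there are five terminal T-norms. They are the minimum, the product, the Lukasiewicz T-norm, and the two T-norms whose only summand is $[\frac12,1]$.

## 4 Possibilistic conditional independence relations

**Definition 6** (FONCK (1994)) The relations of *conditional independence* and of *no-interactivity* induced by $\pi$ are
$$I^c_\pi=\{(A,B,C):\pi_{A|BC}=\pi_{A|C}\text{ and }\pi_{B|AC}=\pi_{B|C}\},$$
$$NI^c_\pi=\{(A,B,C):\pi_{AB|C}=c(\pi_{A|C},\pi_{B|C})\}.$$

We say that a property holds *always* if it holds for every $\mathbb X$ and every possibility distribution on $\Omega_{\mathbb X}$.

### 4.1 Arbitrary conjunctions

We first translate the graphoid properties into conditions on $c$. A *pair* is a couple $(z,x)$ with $0\le x\le z\le1$. It is *diagonal* if $x=z$, and *positive* if $x>0$. Pairs are ordered coordinatewise.

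**Definition 7** For pairs $(z,x)\ge(y,w)$, we write $(z,x)\rhd(y,w)$ if
$$r(z,x)=r(y,w)\quad\text{and}\quad r(z,y)=r(x,w).$$
Such a configuration is a *square*. It is *proper* if $w<x<z$ and $w<y<z$.

Squares can be *transposed*: $(z,x)\rhd(y,w)$ is equivalent to $(z,y)\rhd(x,w)$. In a square we have $x=z\iff w=y$, and $y=z\iff w=x$. Hence the squares that are not proper are exactly those formed by two equal pairs or by two diagonal pairs.

By definition, $(A,B,C)\in I^c_\pi$ if and only if
$$(\pi_C,\pi_{AC})\rhd(\pi_{BC},\pi_{ABC})\quad\text{at every configuration.}\tag{1}$$

Consider the following rules, for pairs $p\ge q\ge u$:

- (S1) $p\rhd q$ and $p\rhd u$ imply $q\rhd u$;
- (S2) $p\rhd q$ and $q\rhd u$ imply $p\rhd u$;
- (S3) $p\rhd u$ and $q\rhd u$ imply $p\rhd q$.

Each rule is trivial if $p=q$ or $q=u$. It is also trivial if one of the pairs is diagonal, because the premises then make all three diagonal. It therefore suffices to check the rules when the premises are two different proper squares.

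**Property 2** For every conjunction, $I^c_\pi$ always satisfies symmetry and decomposition. Moreover:

1. weak union always holds if and only if (S1) holds;
2. contraction always holds if and only if (S2) holds;
3. intersection always holds if and only if (S2) and (S3) hold.

If one of these three properties holds for all strictly positive distributions on four binary variables, then the corresponding rules hold for positive pairs.

*Proof.* Symmetry is part of the definition. Fix $\alpha\in\Omega_A$ and $\delta\in\Omega_D$. For $\beta\in\Omega_B$ and $\gamma\in\Omega_C$, put
$$p_{\beta\gamma}=\big(\pi_{BCD}(\beta,\gamma,\delta),\ \pi_{ABCD}(\alpha,\beta,\gamma,\delta)\big).$$
A dot in place of an index denotes the coordinatewise maximum over that index. By (1), the independence statements translate as follows, for all $\alpha,\beta,\gamma,\delta$.

| statement | condition |
|---|---|
| $(A,BC,D)$ | $p_{\cdot\cdot}\rhd p_{\beta\gamma}$ |
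| $(A,B,D)$ | $p_{\cdot\cdot}\rhd p_{\beta\cdot}$ |
| $(A,B,CD)$ | $p_{\cdot\gamma}\rhd p_{\beta\gamma}$ |
| $(A,C,BD)$ | $p_{\beta\cdot}\rhd p_{\beta\gamma}$ |

Pairs with the same residual $s$ have the form $(y,c(s,y))$, so they are totally ordered. The maximum of finitely many such pairs is therefore one of them.

If $(A,BC,D)$ holds, all the $p_{\beta\gamma}$ have the same residual. Each $p_{\beta\cdot}$ is then one of them, which proves decomposition. In the same way $p_{\cdot\cdot}\rhd p_{\cdot\gamma}$, so (S1) gives weak union. Rule (S2) gives contraction directly.

Under the premises of intersection, the residual of $p_{\beta\gamma}$ depends neither on $\beta$ nor on $\gamma$. Hence $p_{\cdot\cdot}=p_{\cdot\gamma_0}$ for some $\gamma_0$. From $p_{\cdot\cdot}\rhd p_{\beta\gamma_0}$ and $p_{\beta\cdot}\rhd p_{\beta\gamma_0}$, rule (S3) gives $p_{\cdot\cdot}\rhd p_{\beta\cdot}$. Then (S2) gives $p_{\cdot\cdot}\rhd p_{\beta\gamma}$.

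For the converses, let $A,B,C,D$ be binary variables. Given any $2\times2$ array of pairs $(p_{\beta\gamma})$, define
$$\big(\pi(0,\beta,\gamma,0),\ \pi(1,\beta,\gamma,0)\big)=p_{\beta\gamma},\qquad \pi(\alpha,\beta,\gamma,1)=1.$$
The array associated with $(\alpha,\delta)=(1,0)$ is the given one. The three other arrays consist of diagonal pairs and impose no condition. With rows indexed by $\beta$, consider
$$\begin{pmatrix}p&q\\p&u\end{pmatrix},\qquad
\begin{pmatrix}p&p\\q&u\end{pmatrix},\qquad
\begin{pmatrix}p&q\\q&u\end{pmatrix},\qquad
\begin{pmatrix}p&u\\u&q\end{pmatrix}.$$
Weak union for the first array gives (S1). Contraction for the second gives (S2). Intersection for the third and the fourth gives (S2) and (S3) respectively. If $u$ is positive, these distributions are strictly positive. ∎

### 4.2 Continuous T-norms

In this subsection $c$ is a continuous T-norm. The generator of a summand $[e,f]$ is extended by $g=0$ on $[f,1]$.

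**Property 3** Let $w<x<z$ and $w<y<z$. Then $(z,x)\rhd(y,w)$ if and only if there is a summand $[e,f]$, with generator $g$, such that
$$w,x,y\in[e,f)\quad\text{and}\quad g(w)+g(z)=g(x)+g(y).$$
In that case the four values of $g$ are finite.

*Proof.* Partition $[0,1)$ into *blocks*: the intervals $[e,f)$ given by the summands, and the remaining singletons. Let $x<z$. If $x\in[e,f)$, the structure theorem gives
$$r(z,x)=g^{-1}\big(g(x)-g(z)\big)\in[e,f).\tag{2}$$
If $\{x\}$ is a block, there are idempotents of $c$ arbitrarily close to $x$ on its right. Thus $c(s,z)>x$ for every $s>x$, and $r(z,x)=x$. In both cases, $r(z,x)$ lies in the block of $x$.

In a proper square, $w$, $x$ and $y$ therefore lie in the same block, which is not a singleton. The values $g(x),g(y),g(z)$ are finite because $x,y,z>e$. By (2), each of the two equations of Definition 7 is then equivalent to the stated one. ∎

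The semigraphoid property follows easily. It is in line with the sufficient conditions of WILSON (1994).

**Property 4** Every continuous T-norm satisfies (S1) and (S2).

*Proof.* Let $p=(z,x)$, $q=(y,w)$, $u=(y',w')$, and let the premises be two different proper squares. In both rules, one premise is $p\rhd q$. By Property 3, the numbers $x,y,w,y',w'$ lie in one block $[e,f)$, and
$$g(x)-g(z)=g(w)-g(y)=g(w')-g(y').$$
Since $q\ne u$ and $g$ is injective on the block, we have $y'<y$ and $w'<w$. Property 3 now gives both $q\rhd u$ and $p\rhd u$. ∎

For terminal T-norms, all squares on a finite set of values are described by a single additive scale.

**Property 5** Let $c$ be terminal, and let $V\subset[0,1]$ be finite with $1\in V$. There is a strictly decreasing map $h:V\to\mathbb N$ with $h(1)=0$ such that, for all pairs $(z,x)\ge(y,w)$ with entries in $V$,
$$(z,x)\rhd(y,w)\iff h(w)+h(z)=h(x)+h(y).\tag{3}$$

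*Proof.* If $c=\min$, let $V_1=\{1\}$ and $h(1)=0$. Otherwise let $[e,1]$ be the summand and put
$$V_1=\{v\in V\cap[e,1]:g(v)<\infty\}.$$
Impose on the unknowns $h(v)$, $v\in V_1$, the following conditions: $h(1)=0$, and for every quadruple in $V_1$ the number $h(w)+h(z)-h(x)-h(y)$ has the same sign (positive, zero or negative) as $g(w)+g(z)-g(x)-g(y)$.

This is a finite system of homogeneous linear equations and strict inequalities with integer coefficients. It has the real solution $g$, hence a rational solution, hence an integer one. Quadruples with $y=z$ show that this solution is strictly decreasing.

The elements of $V\setminus V_1$ lie below those of $V_1$. Treat them in decreasing order, giving each an integer value greater than twice every value already assigned.

We check (3). If $x=z$ or $w=y$, each side holds exactly when both of these equalities hold. The case where $y=z$ or $w=x$ is the transposed one. So let $w<x<z$ and $w<y<z$.

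If $w\in V_1$, all four numbers are in $V_1$, and (3) follows from Property 3. If $w\notin V_1$, the left side fails by Property 3, and the right side fails because $h(w)>h(x)+h(y)$. ∎

**Property 6** A continuous T-norm that is not terminal violates (S3) on positive pairs.

*Proof.* There is a summand $[e,f]$ with $f<1$. Choose $x\in(e,f)$ with $2g(x)<g(e)$, and let $w=g^{-1}(2g(x))$, so that $e<w<x$. Property 3 gives
$$(1,x)\rhd(x,w)\quad\text{and}\quad(f,x)\rhd(x,w).$$
But $(1,x)\rhd(f,x)$ is false, since $r(1,f)=f\ne1=r(x,x)$. ∎

**Example 1** Let $c(a,b)=2ab$ on $[0,\frac12]^2$, and $c=\min$ elsewhere. Let $\pi$ be given by

| $(x_2,x_3)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $x_1=0$ | $1$ | $1/4$ | $1/4$ | $1/2$ |
| $x_1=1$ | $1/4$ | $1/8$ | $1/8$ | $1/4$ |

Then $(X_1,X_2,X_3)$ and $(X_1,X_3,X_2)$ belong to $I^c_\pi$. A Markov network built from pairwise tests would therefore isolate $X_1$. Yet the conditional possibility of $(x_2,x_3)=(1,1)$ is $1/2$ given $x_1=0$, and $1$ given $x_1=1$.

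### 4.3 Regular conjunctions

We now show that associativity and commutativity are consequences of contraction. Steps 2 and 4 below adapt two classical devices: the hexagon condition of web geometry (see ACZÉL (1965)), and the standard sequences of measurement theory (see KRANTZ, LUCE, SUPPES & TVERSKY (1971)). These are normally used with a cancellative operation. Steps 3 and 5 deal with the regions where $c$ is constant in one argument.

**Property 7** A regular conjunction that satisfies (S2) on positive pairs is a T-norm.

*Proof.*

**Step 1: removing the idempotents.** Let $c(e,e)=e$. Since $c(e,e)=c(1,e)=c(e,1)$, regularity gives $c(e,y)=c(y,e)=y$ for $y\le e$. By monotonicity, $c(s,y)=c(y,s)=y$ whenever $y\le e\le s$.

The idempotents form a closed set containing $0$ and $1$. We have just seen that $c=\min$ outside the sets $[e,f]^2$, where $(e,f)$ runs over the components of its complement. On each $[e,f]$, the operation $c$ is a rescaled regular conjunction.

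For $e\le x<z\le f$ we have $e\le r(z,x)<f$. The restriction therefore has the same residual on nondiagonal pairs, hence the same squares, and it inherits (S2). By the structure theorem, it suffices to prove that each restriction is a T-norm. We may thus assume that
$$c(a,a)<a\quad\text{for }0<a<1.$$

**Step 2: powers.** Say that $s<1$ is *active at* $z$ if $c(s',z)>c(s,z)$ for all $s'>s$. This is equivalent to $r(z,c(s,z))=s$, and it implies $c(s,z)<z$. By (R1), a number active at $z$ is active at every $z'\ge z$.

If $s$ is active at $z$ and at $z'=c(s,z)$, then
$$(z,z')\rhd(z',c(s,z')),\tag{4}$$
because both equations of Definition 7 read $s=s$.

For $0<s<1$, define a nonincreasing sequence by $s_0=1$ and $s_{k+1}=c(s,s_k)$. Call $n\ge1$ *admissible* for $s$ if $s_n>0$ and $s$ is active at $s_{n-1}$. We claim that, for admissible $n$,
$$c(s_k,s_l)=s_{k+l}\qquad\text{whenever }k+l\le n.\tag{5}$$

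Indeed, (4) and (S2) give $(s_i,s_{i+1})\rhd(s_{i+k},s_{i+k+1})$ for $i+k<n$. By transposition,
$$(s_i,s_{i+k})\rhd(s_{i+1},s_{i+k+1}).$$
Applying (S2) along $i=0,\dots,l-1$ gives $(1,s_k)\rhd(s_l,s_{k+l})$. Hence $r(s_l,s_{k+l})=r(1,s_k)=s_k$, which proves (5).

**Step 3: the region where $c(s,z)=z$.** Put
$$\theta(z)=\min\{s:c(s,z)=z\},\qquad m=\sup\{z:\theta(z)<1\}.$$
We have $\theta(0)=0$ and $\theta(z)\ge z$, and $\theta$ is nondecreasing by (R1). So $\theta<1$ on $[0,m)$ and $\theta=1$ on $(m,1]$.

If $t<\theta(z)$, the number $r(z,c(t,z))$ lies in $[t,\theta(z))$ and is active at $z$. Therefore
$$\text{for }z>0,\quad\theta(z)\text{ is a limit of numbers in }(0,1)\text{ that are active at }z.\tag{6}$$

Let $0<z<m$ and $t=\theta(z)$. We show that $c(t,z')=z$ for some $z'>z$. Otherwise $c(t,\cdot)$ maps $(z,1]$ into itself, so $t_n>z$ for all $n$. Fix $n$. Since $s_n$ depends continuously on $s$, the index $n$ is admissible for every $s$ that is active at $z$ and close enough to $t$. By (5) and (6), we obtain $c(t_k,t_k)=t_{2k}$ for all $k$. The limit of $(t_k)$ is then an idempotent in $[z,t]\subset(0,1)$, a contradiction.

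We deduce that
$$c(\theta(v),m)=v\qquad\text{for }0<v<m.\tag{7}$$
To see this, let $z$ be the largest point of $[v,m]$ with $c(\theta(v),z)=v$. If $z<m$, the previous paragraph gives $z'>z$ with $c(\theta(z),z')=c(\theta(z),z)$. As $\theta(v)\le\theta(z)$, condition (R2) gives $c(\theta(v),z')=v$. The point $\min(z',m)$ then contradicts the choice of $z$.

If $m=1$, (7) gives $\theta(v)=v$, so that every $v$ is idempotent. Hence $m<1$.

**Step 4: values above $m$.** By (6), we can choose $z^{(j)}>m$ tending to $m$, and $s^{(j)}\in(0,1)$ tending to $1$, with $s^{(j)}$ active at $z^{(j)}$. We write $s$ for $s^{(j)}$. In this step, indices may depend on $j$, and limits are taken as $j\to\infty$.

The gaps $s_k-s_{k+1}$ are bounded by $\max_z(z-c(s,z))$, which tends to $0$ by uniform continuity. For each $j$, the sequence $(s_k)$ falls below $z^{(j)}$, because $c(s,\cdot)$ has no fixed point in $[z^{(j)},1]$. So for every $x\in(m,1]$ we can choose $k=k(j)$ with $s_k\to x$.

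Suppose that $s_k\to x$, $s_l\to y$ and $c(x,y)>m$. We claim that, for large $j$, there is an admissible $n\ge k+l$.

Fix $\mu$ with $m<\mu<c(x,y)$, and let $n$ be the first index with $s_n\le\mu$. For large $j$ this index exists and is admissible, since $s_{n-1}>\mu>z^{(j)}$ and the gaps are smaller than $\mu$. Also $k<n$, since $x>\mu$. If $k+l>n$, then (5) gives
$$c(s_k,s_l)\le c(s_k,s_{n-k})=s_n\le\mu,$$
which is false for large $j$. This proves the claim.

Consequently $c(s_k,s_l)=s_{k+l}=c(s_l,s_k)$. So $s_{k+l}\to c(x,y)$, and
$$c(x,y)>m\ \Longrightarrow\ c(x,y)=c(y,x).\tag{8}$$

Suppose now that $m=0$. Then (8) shows that $c$ is commutative. If $c(c(x,y),v)>0$, take $s_k\to x$, $s_l\to y$ and $s_i\to v$. Applying the claim twice gives an admissible $n\ge k+l+i$, so that
$$c(c(s_k,s_l),s_i)=s_{k+l+i}=c(s_k,c(s_l,s_i)).$$
In the limit, $c(c(x,y),v)=c(x,c(y,v))$. By commutativity, the same equality holds when its right side is positive. Hence it holds in all cases, and $c$ is a T-norm.

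**Step 5: the case $0<m<1$ is impossible.** Choose $v$ with $c(m,m)<v<m$. Put $s=r(m,v)$ and $F=c(s,\cdot)$. Then $F(m)=v$ and $m<s<1$. By (7) we have $\theta(v)\le s$, so $F(v)=v$. Thus $F=v$ on $[v,m]$.

We show that $s$ is active at every $z>v$. It suffices to treat $z\le m$. Let $s'>s$. Then $c(s',m)>v$, and we can choose $v'$ with $v<v'<\min(z,c(s',m))$. By (7), $c(\theta(v'),m)=v'<c(s',m)$, so $\theta(v')<s'$. Hence
$$c(s',z)\ge c(s',v')=v'>v=c(s,z),$$
as required.

It follows that $v\le F(z)<z$ for $z>v$. Every orbit of $F$ starting in $(v,1]$ therefore converges to $v$. It enters $[v,m]$, and so reaches $v$ after finitely many steps.

Consider the set
$$G=\{z\in(v,1]:(1,s)\rhd(z,F(z))\}.$$
It contains $1$. By (4) and (S2), if $z\in G$ and $F(z)>v$, then $F(z)\in G$. Moreover $F$ is injective on $G$, because $z=r(1,z)=r(s,F(z))$ for $z\in G$.

Since $s>m$, we have $\theta(s)=1$. By (6), there is $y\in(s,1)$ that is active at $s$ and satisfies $c(y,s)>m$. By (8), $c(y,s)=F(y)$. Thus $r(s,F(y))=y$. Also $r(y,F(y))=s$, since $s$ is active at $y$. Hence $y\in G$.

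Let $k$ and $l$ be the first indices with $F^k(1)=v$ and $F^l(y)=v$. Before these times, both orbits stay in $G$. We can therefore cancel $F$ exactly $\min(k,l)$ times in the equality $F^k(1)=F^l(y)$. This shows that $y$ lies on the orbit of $1$, or that $1$ lies on the orbit of $y$. Both are impossible, because orbits are nonincreasing and $F(1)=s<y<1$. ∎

We can now state the classification.

**Property 8 (main result)** Let $c$ be a regular conjunction.

**(a)** The following are equivalent:

1. $I^c_\pi$ is always a semigraphoid;
2. $I^c_\pi$ satisfies contraction for every strictly positive $\pi$ on four binary variables;
3. $c$ is a T-norm.

**(b)** The following are equivalent:

1. $I^c_\pi$ is always a graphoid;
2. $I^c_\pi$ satisfies intersection for every strictly positive $\pi$ on four binary variables;
3. $c$ is a terminal T-norm;
4. for every $\pi$, there is a ranking function $\kappa$, which is a strictly decreasing function of $\pi$, such that $I^c_\pi=I_\kappa$.

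*Proof.* In both parts, 1 clearly implies 2.

In (a), 2 implies 3 by Properties 2 and 7, and 3 implies 1 by Properties 4 and 2.

In (b), statement 2 gives (S2) and (S3) on positive pairs, by Property 2. So $c$ is a T-norm by Property 7, and it is terminal by Property 6.

Assume 3. Apply Property 5 to the set of values of $\pi$, and put $\kappa=h\circ\pi$. As $h$ is decreasing, $\kappa_A=h\circ\pi_A$ for every $A$. Then (1) and (3) give $I^c_\pi=I_\kappa$.

Finally, 4 implies 1 because every $I_\kappa$ is a graphoid. ∎

For four of the five types, statement (b)4 describes exactly which graphoids occur.

**Property 9** If $c$ is a terminal T-norm other than the minimum, the relations $I^c_\pi$ on a given frame are exactly the relations $I_\kappa$ on that frame. For the minimum, some relation $I_\kappa$ on four variables does not occur on any frame.

*Proof.* One inclusion is Property 8. For the other, let $[e,1]$ be the summand. Given $\kappa$, choose $\varepsilon>0$ with $\varepsilon\max\kappa<g(e)$, and put $\pi=g^{-1}(\varepsilon\kappa)$. By (2), $g(\pi_{A|B})=\varepsilon(\kappa_{AB}-\kappa_B)$. Hence $I^c_\pi=I_\kappa$.

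For the minimum, take $\kappa=|x_1-x_2|+|x_3-x_4|$ on binary variables. Then $I_\kappa$ contains $(X_1X_2,X_3X_4,\emptyset)$, but neither $(X_1,X_2,\emptyset)$ nor $(X_3,X_4,\emptyset)$.

The minimum has no proper square. So if $I^{\min}_\pi$ contains the first triplet, then $\max(\pi_{X_1X_2},\pi_{X_3X_4})=1$ everywhere. One of these two marginals is then identically $1$, and its two variables are independent. ∎

Regularity cannot be omitted from Property 8. Without it, there is a family of further solutions depending on a function of two variables.

**Example 2** Let $\psi$ be a continuous function on $\{(s,z)\in[0,1]^2:s\le z^2\}$, nondecreasing in each argument and strictly increasing in $z$ for $s>0$, with $\psi(s,\sqrt s)=s^2$ and $\psi(s,1)=s$. One choice is $\psi(s,z)=sz^2$. Put
$$c(s,z)=\begin{cases}\psi(s,z)&\text{if }s\le z^2,\\ \min(s^2,z)&\text{if }s\ge z^2.\end{cases}$$
This is a conjunction. It is not commutative, since $c(\frac12,\frac13)=\frac14$ and $c(\frac13,\frac12)=\frac19$. Nevertheless, $I^c_\pi$ is always a graphoid.

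To see this, take a proper square $(z,x)\rhd(y,w)$, and put $s=r(z,x)$ and $t=r(z,y)$. Then $x\le s$, $y\le t$ and $w=c(s,y)=c(t,x)$. After a transposition we may assume $s\le t$.

Since $x^2\le t$, we have $w=\min(t^2,x)$, and so $w=t^2$. Next, $y^2\le t^2=w<s$, so $w=\min(s^2,y)=s^2$. Hence $s=t$ and $x=y=c(s,z)>s^2$. Every proper square therefore has the form
$$(z,\psi(s,z))\rhd(\psi(s,z),s^2),\qquad 0<s<z^2.$$

Each of the two pairs determines $s$, as its residual. The first coordinate exceeds $s$ in the left pair and does not in the right pair. In either position, the pair then determines $z$. So two different proper squares never share a pair, and (S1), (S2), (S3) hold.

For $\psi(s,z)=sz^2$, the map $c(\cdot,z)$ is strictly increasing on $[0,\sqrt z]$ and constant afterwards. This conjunction satisfies (R1), so (R1) alone would not suffice in Property 8.

### 4.4 No-interactivity

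For no-interactivity, joint distributions with prescribed marginals are available. The usual three-variable argument for associativity then applies, and regularity is not needed.

**Property 10** Let $c$ be any conjunction.

**(a)** $NI^c_\pi$ is always a semigraphoid if and only if $c$ is a T-norm with no Lukasiewicz-like summand.

**(b)** $NI^c_\pi$ is a graphoid for every strictly positive $\pi$ if and only if $c$ is a product-like or Lukasiewicz-like T-norm.

*Proof.* Write $x*y=c(x,y)$, $x^0=1$ and $x^1=x$.

*The conjunction is a T-norm.* Assume only that $NI^c_\pi$ is a semigraphoid for strictly positive $\pi$. If $x*y>0$, symmetry for the distribution $\pi(i,j)=x^i*y^j$ on $\{0,1\}^2$ gives $x*y=y*x$. It follows that $c$ is commutative.

Now let
$$\pi(i,j,l)=x^i*(y^j*z^l),\qquad i,j,l\in\{0,1\}.\tag{9}$$
The relation $NI^c_\pi$ contains $(X_1,X_2X_3,\emptyset)$ and $(X_2,X_3,\emptyset)$. If $x*(y*z)>0$, then weak union, symmetry and contraction give $(X_3,X_1X_2,\emptyset)$. Thus $x*(y*z)=(x*y)*z$. By commutativity, this also holds when the right side is positive. So $c$ is a T-norm.

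*Necessity in (a).* Suppose that $[e,f]$ is a Lukasiewicz-like summand, and scale its generator so that $g(e)=4$. In (9), take $g(x)=g(y)=2$ and $g(z)=1$. Then $\pi(1,1,1)=e$. Weak union would give $(X_1,X_2,X_3)$, and hence
$$r(z,e)=r(z,x*z)*r(z,y*z).$$
By (2), the left side is $g^{-1}(3)$ and the right side is $x*y=g^{-1}(4)$. This is a contradiction.

*Sufficiency in (a).* VEJNAROVÁ (1999; 2000, Theorem 3) proved that, for every continuous T-norm, the triplets satisfying
$$\pi_{AB|C}*\pi_C=(\pi_{A|C}*\pi_{B|C})*\pi_C\tag{10}$$
form a semigraphoid. It suffices to show that $\pi_C$ can be cancelled in (10).

Let $\hat z$ be the least idempotent that is at least $z$. When all summands are product-like, the residuals computed in the proof of Property 3 show that the range of $r(z,\cdot)$ is $[0,\hat z)\cup\{1\}$. This set is closed under $*$. The map $s\mapsto s*z$ is injective on it, because $r(z,x)*z=x$. So (10) defines $NI^c_\pi$.

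*Necessity in (b).* We extend Example 2 of VEJNAROVÁ (2000), which treats the minimum. Suppose that $c$ has an idempotent $e\in(0,1)$. On three binary variables, let $\pi=1$ when $x_1=x_2=x_3$, and $\pi=e$ otherwise. Then $NI^c_\pi$ contains $(X_1,X_2,X_3)$ and $(X_1,X_3,X_2)$, but not $(X_1,X_2X_3,\emptyset)$. So $c$ has no such idempotent, and its only summand is $[0,1]$.

*Sufficiency in (b).* This direction is contained in FONCK (1994), and we recall the argument. Write $z,x,y,w$ for the values of $\pi_C,\pi_{AC},\pi_{BC},\pi_{ABC}$. No-interactivity reads
$$g(w)-g(z)=\min\big(g(x)+g(y)-2g(z),\ g(0)\big).$$
As $w>0$, the left side is smaller than $g(0)$. The equation is therefore equivalent to $g(w)+g(z)=g(x)+g(y)$. So $NI^c_\pi=I^c_\pi$, which is a graphoid. ∎

**Remark** Property 2 of FONCK (1994) asserts that $I^c_\pi=NI^c_\pi$ for Lukasiewicz-like T-norms. This is true for strictly positive $\pi$, but not in general. For $c(a,b)=\max(0,a+b-1)$, take the distribution (9) with $x=y=\frac12$ and $z=\frac34$. Then $NI^c_\pi$ violates weak union, whereas $I^c_\pi$ is a graphoid. The graphoid theorem of that paper is not affected.

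Combining the two classifications gives a statement about all conjunctions.

**Property 11** For an arbitrary conjunction $c$, the following are equivalent:

1. $I^c_\pi$ is always a graphoid and $NI^c_\pi$ is always a semigraphoid;
2. $c$ is the minimum, or a T-norm with a single summand, which is product-like and ends at $1$.

*Proof.* By Property 10, either statement makes $c$ a T-norm, and hence regular. The result follows from Properties 8(b) and 10(a). ∎

## 5 Conclusion

Among regular conjunctions, possibilistic conditional independence is always a semigraphoid exactly for the T-norms, and always a graphoid exactly for the five terminal types. Any failure can be seen on a strictly positive distribution over four binary variables. In particular, no nonassociative copula preserves contraction.

For the five terminal types, every inference rule valid for ranking functions applies, even when some configurations are impossible. For the four types other than the minimum, the independence relations are exactly those of ranking functions.

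The results on no-interactivity cover all conjunctions. For conditional independence under an irregular conjunction, Property 2 gives an exact test, but we do not give an explicit list of the solutions. Example 2 shows that such a list would involve arbitrary functions of two variables.
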